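# A Two-Thirds Law for Screening Lasso-Penalized Support Vector Machines and Quantile Regression with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Path solvers for sparse support vector machines (SVM) and quantile regression, including the finite smoothing algorithm of Tang et al. (2024), use the strong rule to discard features before each fit. The rule presumes that feature scores move no faster than the tuning parameter. This paper determines how fast they do move. We consider the lasso penalty with $\lambda=t/\sqrt n$, a fixed number of signal features, independent Gaussian null features, and $p$ proportional to $n$. We let $n\to\infty$, and then let the step $\Delta$ in $t$ and the smoothing parameter $\delta\ge0$ tend to zero. Over one step, the dual solution turns by an angle of exact order $\Delta/(\delta+\Delta^{2/3})^{1/2}$, which is $\Delta^{2/3}$ for the unsmoothed problem. As a result, the strong rule wrongly discards a proportion tending to one of the null features that enter the model, and no constant slope repairs it. We find the margin needed for any given miss rate. We also prove that no rule seeing the inactive features only through their current scores and norms does better.

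## 1. Introduction

When features are as numerous as observations, fitting a sparse model usually means fitting a whole path of them. The lasso-penalized SVM (Zhu et al., 2003) and lasso-penalized quantile regression (Li & Zhu, 2008) are computed on a decreasing grid of tuning parameters, and each solution starts the next fit. This strategy is efficient when one solution predicts which features will matter at the next grid point.

For least squares, the standard prediction is the sequential strong rule (Tibshirani et al., 2012). It discards a feature whose score is too small to reach the threshold at the next grid point, assuming that scores have slope at most one. The assumption can fail, so the Karush–Kuhn–Tucker (KKT) conditions are checked afterwards and wrongly discarded features are restored. Tibshirani et al. gave a counterexample but found such violations rare in their experiments with $p\gg n$.

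The hinge and check losses are less forgiving. Yi & Huang (2017) reported frequent violations of the unit slope for Huber and quantile losses, and proposed estimating the slope from the preceding step. Tang et al. (2024) introduced the finite smoothing algorithm (FSA), which reaches the exact solution by decreasing a smoothing parameter $\delta$. They accelerate its path with the unit-slope rule. We know of no result that gives the correct screening margin for either loss, or its dependence on $\delta$.

The behavior of a single high-dimensional estimator is well understood through approximate message passing (Bayati & Montanari, 2011; Donoho & Montanari, 2016) and Gaussian comparison (Thrampoulidis et al., 2018; Miolane & Montanari, 2021). Screening depends on two solutions at once. The closest work on that question is that of Bellec & Koriyama (2024) and Koriyama et al. (2024), who characterize the overlap of subsampled estimators with smooth losses as the fixed point of a contraction. Our overlap equation has the same form, and we use these standard tools. The new feature is that the contraction constant equals one for the unsmoothed problem, so a cubic term decides the answer. A cubic law in the same spirit was proposed by Aldous & Percus (2003) for near-optimal solutions of random combinatorial problems.

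This work gives matching upper and lower bounds for screening when the null features are independent Gaussians, the number of signal features is fixed, and $p/n$ converges. For small steps $\Delta$ and small $\delta$, the slope that the strong rule would need is of order
$$\min\{\delta^{-1/2},\,\Delta^{-1/3}\}.$$
For the unsmoothed problem, the leave-one-out score of a null feature is locally a fractional Brownian motion with Hurst index $2/3$. We also obtain the exact trade-off between features kept and features missed, and show that thresholding the score is optimal among rules that use only the current scores and norms of the inactive features.

Section 2 states the two-thirds law, first for SVM and then for quantile regression. Section 3 derives the limits on screening, and Section 4 discusses their scope. All proofs are in the appendix.

## 2. The Two-Thirds Law

### 2.1. Motivation

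Let $(\mathbf x_i,y_i)$, $i\le n$, be independent and identically distributed, with $p/n\to\gamma\in(0,\infty)$. The set $T=\{1,\dots,s\}$ of signal features is fixed. The other features are *null*: they are independent $N(0,1)$ variables, independent of $(\mathbf x_{iT},y_i)$.

For SVM, $y_i$ is uniform on $\{-1,1\}$ and $\mathbf x_{iT}\mid y_i\sim N(y_i\mu,\Sigma)$, with fixed $\mu\ne0$ and $\Sigma\succ0$. This is the feature model of the SVM simulations in Tang et al. (2024). Consider
$$\min_{\beta_0,\beta}\ \frac1n\sum_{i=1}^nL_\delta\big(y_i(\beta_0+\mathbf x_i^\top\beta)\big)+\lambda\|\beta\|_1. \tag{1}$$
Here $L_0(v)=(1-v)_+$. For $\delta>0$, the smoothed hinge loss $L_\delta(v)$ equals $(1+\delta-v)^2/(4\delta)$ when $|1-v|<\delta$, and equals $L_0(v)$ otherwise.

Let $\widehat\beta(\lambda)$ be a minimizer and $u(\lambda)\in[0,1]^n$ a dual solution. When $\delta>0$, $u_i$ is $-L_\delta'$ at the fitted margin. The *score* of feature $j$ is
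$$c_j(\lambda)=\frac1n\sum_{i=1}^nu_i(\lambda)y_ix_{ij}.$$
The KKT conditions give $|c_j(\lambda)|\le\lambda$, with equality when $\widehat\beta_j(\lambda)\ne0$. We call $j$ *inactive* if $|c_j(\lambda)|<\lambda$.

Null features enter the model when $\lambda$ is of order $n^{-1/2}$. We therefore take consecutive grid points
$$\lambda=t/\sqrt n,\qquad\widetilde\lambda=(t-\Delta)/\sqrt n.$$
The *rule with margin $M$* discards feature $j$ at $\widetilde\lambda$ if
$$\sqrt n\,|c_j(\lambda)|<t-M. \tag{2}$$
The strong rule is $|c_j(\lambda)|<2\widetilde\lambda-\lambda$, that is, $M=2\Delta$. (The display in Tang et al. has this inequality reversed. We use the direction of Tibshirani et al.) Assuming slope $K$ instead of one gives $M=(K+1)\Delta$.

### 2.2. Rotation of the Dual Solution

The motion of the null scores is governed by the angle between consecutive dual solutions.

**Theorem 2.1.** *Assume the SVM model above and fix $t_0>0$. For every fixed $(t,\Delta,\delta)$ near $(t_0,0,0)$ with $\Delta>0$ and $\delta\ge0$, there are numbers $\nu=\nu(t,\delta)>0$ and $\theta=\theta(t,\Delta,\delta)>0$ such that, in probability as $n\to\infty$,*
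$$\frac{\|u(\lambda)\|}{\sqrt n}\to\nu,\qquad\left\|\frac{u(\lambda)}{\|u(\lambda)\|}-\frac{u(\widetilde\lambda)}{\|u(\widetilde\lambda)\|}\right\|\to\theta.$$
*The function $\nu$ is continuously differentiable. There are constants $K_1,K_2>0$, depending only on $t_0$ and the model, such that*
$$\theta^2(K_1\delta+K_2\theta)=(1+o(1))\,\Delta^2\qquad\text{as }(t,\Delta,\delta)\to(t_0,0,0). \tag{3}$$
*In particular, $\theta\asymp\Delta/(\delta+\Delta^{2/3})^{1/2}$ and $\Delta/\theta\to0$.*

For the unsmoothed problem, (3) reads $\theta\sim K_2^{-1/3}\Delta^{2/3}$. When $\delta\gg\Delta^{2/3}$, it reads $\theta\sim\Delta/\sqrt{K_1\delta}$.

For a null feature $j$, let $V_j(t)$ be $\sqrt n$ times its score, computed with the dual solution of the problem that omits feature $j$. With probability tending to one, $V_j(t)=\sqrt n\,c_j(\lambda)$ if $j$ is inactive.

**Corollary 2.2.** *In the setting of Theorem 2.1, let $\delta=0$. As $n\to\infty$, $V_j$ converges near $t_0$ to a centered Gaussian process $V$. As $h\downarrow0$, the process*
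$$x\mapsto h^{-2/3}\{V(t_0+hx)-V(t_0)\}$$
*converges to $\nu(t_0,0)K_2^{-1/3}$ times a fractional Brownian motion with Hurst index $2/3$. Both limits are in finite-dimensional distributions.*

### 2.3. Quantile Regression

Now let $\mathbf x_{iT}\sim N(0,\Sigma)$ and $y_i=\beta_0^*+\mathbf x_{iT}^\top\beta_T^*+\varepsilon_i$, with fixed coefficients. The error is independent of the features, has no atoms, and has finite variance. For $\tau\in(0,1)$, consider
$$\min_{\beta_0,\beta}\ \frac1n\sum_{i=1}^nH_{\delta,\tau}(y_i-\beta_0-\mathbf x_i^\top\beta)+\lambda\|\beta\|_1. \tag{4}$$
Here $H_{0,\tau}$ is the check loss. For $\delta>0$, $H_{\delta,\tau}(r)$ equals $r^2/(4\delta)+(\tau-\frac12)r+\delta/4$ when $|r|\le\delta$, and equals the check loss otherwise. The dual solution lies in $[\tau-1,\tau]^n$, and the score is $c_j=n^{-1}\sum_iu_ix_{ij}$.

**Theorem 2.3.** *Under this model, Theorem 2.1 and Corollary 2.2 hold for problem (4), with their own constants.*

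## 3. Limits of Sequential Screening

This section covers both models. An inactive null feature *enters* if $\widehat\beta_j(\widetilde\lambda)\neq0$. It is *missed* if it enters but was discarded, and it is *kept* if it was not discarded. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put
$$R(z)=\sqrt{2\pi}\int_z^\infty\{1-\Phi(x)\}\,dx.$$
This function decreases from $R(0)=1$ to zero.

**Theorem 3.1.** *Fix $(t,\Delta,\delta)$ as in Theorem 2.1 and $M\in[0,t]$. Under rule (2), the expected numbers of inactive null features that enter, are missed, and are kept, divided by $p$, converge to limits $e$, $v(M)$ and $\kappa(M)$. Put $z=M/(\nu\theta)$. As $(t,\Delta,\delta)\to(t_0,0,0)$,*
$$e\sim\sqrt{2/\pi}\,\varphi(t/\nu)\,\theta,\qquad\frac{v(M)}e=R(z)+o(1),\qquad\frac{\kappa(M)}e=\sqrt{2\pi}\,z+o(1).$$
*The second relation is uniform in $M$, and the third is uniform for bounded $z$.*

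The miss rate therefore tends to one if $M/\theta\to0$, and to zero if $M/\theta\to\infty$.

**Corollary 3.2.** *In either model, let $K\ge1$ be fixed and use the margin $M=(K+1)\Delta$.*

*(i) As $(t,\Delta,\delta)\to(t_0,0,0)$, we have $v(M)/e\to1$.*

*(ii) Let $\delta=0$, and divide a fixed interval $[t_1,t_2]\subset(0,\infty)$ into $m$ equal steps. For large $m$, the expected total number of misses, divided by $p$, converges to a limit of exact order $m^{1/3}$.*

A more elaborate use of the same information does not help. A *sequential rule* is any possibly randomized choice of inactive null features to discard. It may depend on the responses, on $u(\lambda)$, on the scores and Euclidean norms of all columns, and on every column other than those of the inactive null features.

**Theorem 3.3.** *Fix $(t,\Delta,\delta,M)$ as in Theorem 3.1. If a sequential rule keeps at most $(\kappa(M)+o(1))p$ inactive null features in expectation, then it misses at least $(v(M)-o(1))p$ in expectation.*

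**Implementation** The KKT check protects the output of FSA, so a miss costs computation and does not affect correctness. In the limit above, the margin $M=2\nu\theta$ misses about 2.1% of the entering features and keeps about five inactive features for each one that enters. While $\Delta^{2/3}\ll\delta\ll1$, each update $\delta\leftarrow\delta/4$ in FSA asymptotically doubles the required margin. The growth stops at order $\Delta^{2/3}$.

## 4. Conclusion and Discussion

For lasso-penalized SVM and quantile regression in these Gaussian models, the correct screening margin has order $\Delta/(\delta+\Delta^{2/3})^{1/2}$. Smoothing makes the scores Lipschitz, but with a constant of order $\delta^{-1/2}$. The strong rule therefore cannot be carried to the exact problem by changing a constant.

The results take $n\to\infty$ before $\Delta,\delta\to0$, and we report no finite-sample experiments. They concern the smoothed problem and the exact problem, and do not cover the constrained subproblems that FSA solves between them. We have not treated ridge penalties, adaptive weights or correlated null features. Theorem 3.3 does not cover rules that use earlier grid points or make another pass over the inactive columns.

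## A. Technical Proofs

### A.1. A Common Form and Two Cited Results

We treat both models together. Let $J=[a,a+1]$ and $\bar u=a+\frac12$. As a function of the residual $r$, each loss equals
$$\ell_\delta(r)=\max_{u\in J}\{ur-\delta(u-\bar u)^2\}+\delta/4,$$
and $\ell_\delta\ge\ell_0\ge0$. Let $b\in\mathbb R^q$, $q=p-s$, be $\sqrt n$ times the null coefficients. The residual vector is $r=w-W\alpha-Xb$, with the following entries, where $j$ ranges over null features.

| | $a$ | $w_i$ | $W_i$ | $X_{ij}$ | $\alpha$ | $\zeta_i$ |
|---|---|---|---|---|---|---|
| SVM | $0$ | $1$ | $(y_i,\,y_i\mathbf x_{iT})$ | $y_ix_{ij}/\sqrt n$ | $(\beta_0,\beta_T)$ | $y_i\mathbf x_{iT}^\top\Sigma^{-1}\mu/m_0$ |
| Quantile | $\tau-1$ | $\varepsilon_i$ | $(1,\,\mathbf x_{iT})$ | $x_{ij}/\sqrt n$ | $(\beta_0-\beta_0^*,\,\beta_T-\beta_T^*)$ | $1$ |

Here $m_0^2=\mu^\top\Sigma^{-1}\mu$, so $\zeta_i\sim N(m_0,1)$ for SVM. In both models $\zeta_i$ is a fixed linear function of $W_i$. The matrix $X$ has independent $N(0,1/n)$ entries and is independent of $(w,W)$.

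Up to an additive constant, $n$ times the objective is
$$\mathcal P(\alpha,b)=\max_{u\in J^n}\{u^\top r-\delta\|u-\bar u\mathbf 1\|^2\}+t\|b\|_1+t\sqrt n\,\|\beta_T\|_1.$$
A dual solution $\widehat u$ attains this maximum at a minimizer $(\widehat\alpha,\widehat b)$, and satisfies
$$\|X^\top\widehat u\|_\infty\le t,\qquad\widehat b^\top X^\top\widehat u=t\|\widehat b\|_1,\qquad\|W^\top\widehat u\|_\infty\le t\sqrt n. \tag{5}$$

Inside expectations, $(w,W,\zeta)$ denotes one observation, and $H,G$ are standard normal variables independent of it. If $U$ is a bounded function of $(w,\zeta,H)$, then
$$E[\zeta U]=0\quad\Longrightarrow\quad E[WU]=0. \tag{6}$$
For quantile regression, this holds because $\mathbf x_T$ is centered and independent of $U$. For SVM, $y$ is centered and independent of $U$, and $E[y\mathbf x_T\mid\zeta]=\zeta\mu/m_0$.

Write $\langle v,v'\rangle_n=v^\top v'/n$ and $\|v\|_n=\|v\|/\sqrt n$. Let $S_t(x)=\operatorname{sgn}(x)(|x|-t)_+$, applied coordinatewise to vectors. Define
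$$\Psi_t(\nu)=\{\gamma E\,S_t(\nu G)^2\}^{1/2}.$$
Then $\Psi_t(\nu)=o(\nu)$ as $\nu\downarrow0$. With $A=\{|\nu G|>t\}$, differentiation and Stein's identity give
$$\Psi_t\Psi_t'=\gamma E[G\,S_t(\nu G)]=\gamma\nu P(A),\qquad(\Psi_t')^2+\Psi_t\Psi_t''=\gamma E[G^21_A].$$
The Cauchy–Schwarz inequality, which is strict here, shows that $\Psi_t''>0$ on $(0,\infty)$.

**Gordon's inequality** (Gordon, 1988; Thrampoulidis et al., 2015). Let $\Gamma$ be a standard Gaussian matrix, and let $h,g$ be independent standard Gaussian vectors. For compact sets of $b$ and $u$ and a continuous function $\psi(b,u)$,
$$P\Big(\min_b\max_u\{u^\top\Gamma b+\psi\}<c\Big)\le2P\Big(\min_b\max_u\{\|b\|h^\top u+\|u\|g^\top b+\psi\}\le c\Big).$$
Negating and exchanging the variables gives the corresponding bound for the upper tail of $\max_u\min_b$. We apply both conditionally on $(w,W)$.

**State evolution** (Javanmard & Montanari, 2013; Berthier et al., 2020; Gerbelot & Berthier, 2023). Consider finitely many recursions that share the matrix $X$, each of the form
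$$b^k=f(g^k),\quad h^k=-Xb^k+d_ku^{k-1},\quad u^k=F(w-\eta\zeta+h^k),\quad g^{k+1}=X^\top u^k+e_kb^k. \tag{7}$$
The scalar functions $f,F$ are Lipschitz, $u^{-1}=0$, and $g^0$ has i.i.d. Gaussian entries independent of the data. The constants are $d_k=\gamma Ef'(g^k)$ and $e_k=EF'(w-\eta\zeta+h^k)$, computed under the limit law below.

Over any fixed number of iterations, empirical averages of order-two pseudo-Lipschitz functions of the coordinates converge in probability to expectations under this law. The $h^k$ are jointly centered Gaussian and independent of $(w,W)$. The $g^k$, $k\ge1$, are jointly centered Gaussian and independent of the initializations. For any two of the recursions, possibly the same one,
$$E[h^k\widetilde h^l]=\gamma E[b^k\widetilde b^l],\qquad E[g^{k+1}\widetilde g^{l+1}]=E[u^k\widetilde u^l].$$

### A.2. The Scalar Equations

**Lemma A.1.** *Near $(t_0,0)$ there are $C^1$ functions $\eta,\sigma,\rho,\nu$ of $(t,\delta)$, with $\sigma,\rho,\nu>0$, having the following property. Let $\Pi_J$ be the projection onto $J$, and put*
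$$F(x)=\Pi_J\Big(\frac{x+2\delta\bar u}{\rho+2\delta}\Big),\qquad U=F(w-\eta\zeta+\sigma H).$$
*Then*
$$E[\zeta U]=0,\qquad E[HU]=\Psi_t(\nu),\qquad EU^2=\nu^2,\qquad\rho\nu=\sigma\Psi_t'(\nu). \tag{8}$$

*Proof.* First let $(t,\delta)=(t_0,0)$. Maximize $E[wU]$ over $J$-valued functions $U$ of $(w,\zeta,H)$, subject to
$$E[\zeta U]=0,\qquad\Psi_t(\|U\|_{L^2})\le E[HU].$$
The feasible set is convex and weakly compact in $L^2$, so a maximizer exists.

There is a feasible $U_0$ with $E[wU_0]>0$ that satisfies the inequality strictly. For quantile regression, take $U_0=\epsilon\operatorname{sgn}(w+H-c)$, where $c$ is the median of $w+H$. For SVM, take $U_0=\epsilon1\{H>0,\zeta<c\}$, where $E[\zeta1\{\zeta<c\}]=0$. In each case $E[HU_0]$ is a positive multiple of $\epsilon$, so small $\epsilon$ works.

Also, $E[\zeta U]$ takes both signs among $J$-valued $U$. Lagrange multipliers $\eta\in\mathbb R$ and $\sigma\ge0$ therefore exist. The maximizer $U$ is nonzero, and it maximizes
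$$E[(w-\eta\zeta+\sigma H)U]-\sigma\Psi_t(\|U\|_{L^2})$$
among $J$-valued functions. Put $\nu=\|U\|_{L^2}$.

Suppose that $\sigma=0$. Since $w-\eta\zeta\ne0$ almost surely, $U=a+1\{w>\eta\zeta\}$. Then $E[HU]=0<\Psi_t(\nu)$, which is infeasible. Thus $\sigma>0$. Complementary slackness and the first-order condition now give (8) and the stated form of $U$.

To extend this solution, put $\varrho=\rho\nu$. Equations (8) say that $(\eta,\sigma,\varrho,\nu)$ is a critical point of
$$\Lambda=E\max_{u\in J}\Big\{(w-\eta\zeta+\sigma H)u-\delta(u-\bar u)^2-\frac{\varrho u^2}{2\nu}\Big\}+\frac{\varrho\nu}2-\sigma\Psi_t(\nu).$$
This function is $C^2$ near our solution, jointly with $(t,\delta)$, because $w-\eta\zeta+\sigma H$ has no atoms.

Let $I=\{a<U<a+1\}$. At $\delta=0$, the Hessian in $(\eta,\sigma,\varrho)$ is
$$\rho^{-1}E[1_Ivv^\top],\qquad v=(-\zeta,H,-U/\nu)^\top.$$
On $I$ we have $\rho U=w-\eta\zeta+\sigma H$. Given $(w,\zeta)$, the event $I$ is a nondegenerate interval for $H$. Since $w$ and $\zeta$ are linearly independent, this Hessian is positive definite. Moreover,
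$$\partial_\nu^2\Lambda=\rho\{E[1_IU^2]/\nu^2-1\}-\sigma\Psi_t''(\nu)<0.$$
The full Hessian is therefore nonsingular, and the implicit function theorem applies. ∎

Write $\Psi=\Psi_t(\nu)$. Stein's identity and (8) give
$$\frac\Psi\sigma=\frac{P(I)}{\rho+2\delta},\qquad\rho=\frac{\sigma\gamma P(A)}\Psi,\qquad\text{hence}\qquad\frac{\gamma P(A)}{P(I)}=\frac\rho{\rho+2\delta}. \tag{9}$$

### A.3. The Correlation Map

Tildes denote quantities at $\widetilde t=t-\Delta$, with the same $\delta$. Let $(H,\widetilde H)$ have correlation $\xi$, and let $(G,\widetilde G)$ have correlation $\chi$. The variables $U$ and $\widetilde U$ share the same $(w,\zeta)$. Define
$$f_1(\xi)=\frac{E[U\widetilde U]}{\nu\widetilde\nu},\qquad f_2(\chi)=\frac{\gamma E[S_t(\nu G)S_{\widetilde t}(\widetilde\nu\widetilde G)]}{\Psi\widetilde\Psi}.$$
Both functions map $[-1,1]$ into itself. Differentiating with respect to the Gaussian correlation gives
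$$f_1'(\xi)=a_1\frac{P(I\cap\widetilde I)}{\sqrt{P(I)P(\widetilde I)}},\qquad f_2'(\chi)=a_2\frac{P(A\cap\widetilde A)}{\sqrt{P(A)P(\widetilde A)}}, \tag{10}$$
where
$$a_1=\frac{\sigma\widetilde\sigma\sqrt{P(I)P(\widetilde I)}}{\nu\widetilde\nu(\rho+2\delta)(\widetilde\rho+2\delta)},\qquad a_2=\frac{\gamma\nu\widetilde\nu\sqrt{P(A)P(\widetilde A)}}{\Psi\widetilde\Psi}.$$
By (9),
$$a_1a_2=\Big\{\frac{\rho\widetilde\rho}{(\rho+2\delta)(\widetilde\rho+2\delta)}\Big\}^{1/2}\le1. \tag{11}$$

We have $0\le f_1'\le a_1$, and $0\le f_2'<a_2$ on $(-1,1)$. Thus $f_1\circ f_2$ strictly decreases distances on the compact interval $[-1,1]$. It has a unique fixed point $\chi_*$, and all its orbits converge to $\chi_*$. If $\Delta=0$, then $\chi_*=1$.

### A.4. Convergence of the Dual Solutions

**Lemma A.2.** *For any choice of dual solutions $\widehat u$ at $t$ and $\widetilde u$ at $\widetilde t$, in probability,*
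$$\|\widehat u\|_n\to\nu,\qquad\|\widetilde u\|_n\to\widetilde\nu,\qquad\langle\widehat u,\widetilde u\rangle_n\to\nu\widetilde\nu\chi_*.$$

*Proof.* Define a concave function on $J^n$ and a constant by
$$D(u)=\langle w-\eta\zeta,u\rangle_n-\delta\|u-\bar u\mathbf 1\|_n^2-\sigma\|S_t(X^\top u)\|_n,\qquad D_*=E[wU]-\delta E(U-\bar u)^2.$$
We show that $\widehat u$ and a message passing iterate both nearly maximize $D$, and that all near-maximizers are close together.

*Step 1: an approximate dual solution.* Run (7) with $F$ from Lemma A.1, $f=(\sigma/\Psi)S_t$, and $g^0_j\sim N(0,\nu^2)$. By induction, $h^k$ has limiting variance $\sigma^2$ and $g^k$ has limiting variance $\nu^2$. By (9), $d_k=\rho$ and $e_k=\Psi/\sigma$. Hence
$$X^\top u^k=g^{k+1}-S_t(g^k),\qquad\|S_t(X^\top u^k)\|_n\le\|g^{k+1}-g^k\|_n.$$
The inequality holds because $g^k-S_t(g^k)$ has entries in $[-t,t]$.

The limiting correlations of $(g^k,g^{k+1})$ form an orbit of $f_1\circ f_2$ with $\Delta=0$, so they tend to one. Using (6) and (8), we obtain numbers $\epsilon_k\to0$ such that
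$$\|S_t(X^\top u^k)\|_n\le\epsilon_k+o_P(1),\qquad\|W^\top u^k\|=o_P(n),\qquad\langle w,u^k\rangle_n-\delta\|u^k-\bar u\mathbf 1\|_n^2\to D_*. \tag{12}$$
In particular, $D(u^k)\ge D_*-\sigma\epsilon_k-o_P(1)$.

Run the corresponding recursion at $\widetilde t$ from an independent start. The limiting correlations of $(g^k,\widetilde g^k)$ form an orbit of $f_1\circ f_2$. Therefore
$$\lim_{k\to\infty}\ \operatorname*{plim}_{n\to\infty}\ \langle u^k,\widetilde u^k\rangle_n=\nu\widetilde\nu\chi_*. \tag{13}$$

*Step 2: near-maximizers lie in a thin shell.* We claim that for each $\epsilon>0$ there is $c(\epsilon)>0$ such that, with probability tending to one,
$$D(u)\le D_*-c(\epsilon)\quad\text{for all }u\in J^n\text{ with }\big|\|u\|_n-\nu\big|\ge\epsilon. \tag{14}$$
Write
$$-\sigma\|S_t(X^\top u)\|_n=\min_{\|b\|_n\le\sigma}\ n^{-1}\{-u^\top Xb+t\|b\|_1\}.$$
Gordon's inequality replaces $-u^\top Xb$ by $\|b\|_nh^\top u-\|u\|_ng^\top b$. Bound the resulting minimum from above by choosing $b$ with $\|b\|_n=\sigma$ along $S_t(\|u\|_ng)$. If that vector is zero, choose $b$ along $\operatorname{sgn}(g_1)$ times the first coordinate vector, at a cost of $O(n^{-1/2})$.

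Since $\|S_t(vg)\|_n\to\Psi_t(v)$ uniformly for $v\in[0,1]$, it suffices to bound
$$\langle\phi,u\rangle_n-\delta\|u-\bar u\mathbf 1\|_n^2-\sigma\Psi_t(\|u\|_n),\qquad\phi=w-\eta\zeta+\sigma h. \tag{15}$$
The vector $u^*=F(\phi)$ maximizes $\langle\phi,u\rangle_n-\delta\|u-\bar u\mathbf 1\|_n^2-\frac\rho2\|u\|_n^2$ on $J^n$. By strong concavity, the first two terms of (15) exceed their value at $u^*$ by at most
$$\tfrac\rho2\big(\|u\|_n^2-\|u^*\|_n^2-\|u-u^*\|_n^2\big)\le\rho\|u^*\|_n\big(\|u\|_n-\|u^*\|_n\big).$$
By the law of large numbers and (8), expression (15) is therefore at most
$$D_*-\sigma\big\{\Psi_t(\|u\|_n)-\Psi_t(\nu)-\Psi_t'(\nu)(\|u\|_n-\nu)\big\}+o_P(1),$$
uniformly in $u$. Strict convexity of $\Psi_t$ proves (14).

*Step 3: primal solutions are bounded.* The bounds in this step hold with probability tending to one. Comparison with $(\alpha,b)=0$, together with the Lipschitz continuity of $\ell_0$, gives
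$$\|\widehat b\|_1=O(n),\qquad\sum_i\ell_0\big(-(W\widehat\alpha+X\widehat b)_i\big)=O(n). \tag{16}$$
In both models, $E\ell_0(vH-W^\top\alpha)>0$ for every $(v,\alpha)\ne0$. By homogeneity and the uniform law of large numbers on the unit sphere, there is $c_0>0$ such that
$$\sum_i\ell_0(vh_i-W_i^\top\alpha)\ge c_0n\|(v,\alpha)\|\quad\text{for all }(v,\alpha). \tag{17}$$

Let $\mathcal U=\{u\in J^n:W^\top u=0\}$. Linear programming duality and (17) give $\max_{u\in\mathcal U}h^\top u\ge c_0n$. Apply Gordon's inequality to
$$\min_{\|b\|=1}\ \max_{u\in\mathcal U}\ \{-u^\top Xb+C\|b\|_1\}.$$
The auxiliary value is at least $c_0\sqrt n-\|S_C(g)\|$, which exceeds $c_0\sqrt n/2$ for a large constant $C$.

By (16), $\max_{u\in\mathcal U}(-u^\top X\widehat b)+C\|\widehat b\|_1=O(n)$. Hence $\|\widehat b\|=O(\sqrt n)$. The operator norm of $X$ is bounded, so $\|X\widehat b\|_1=O(n)$. Now (16) and (17) give $\|\widehat\alpha\|=O(1)$.

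*Step 4: conclusion.* Insert $u^k$ into the maximum defining $\mathcal P(\widehat\alpha,\widehat b)$, and use
$$b^\top X^\top u-t\|b\|_1\le\|b\|\,\|S_t(X^\top u)\|.$$
Step 3 and (12) give $\mathcal P(\widehat\alpha,\widehat b)/n\ge D_*-C'\epsilon_k-o_P(1)$ for a constant $C'$. On the other hand, (5) and Step 3 give $\mathcal P(\widehat\alpha,\widehat b)/n=D(\widehat u)+o_P(1)$.

Fix $\epsilon\in(0,\nu)$ and take $k$ large. With probability tending to one, $D$ exceeds $D_*-c(\epsilon)$ at both $\widehat u$ and $u^k$. By concavity, it does so at their midpoint as well. By (14), all three vectors have $\|\cdot\|_n$ within $\epsilon$ of $\nu$. The parallelogram identity yields
$$\|\widehat u-u^k\|_n^2\le4(\nu+\epsilon)^2-4(\nu-\epsilon)^2=16\nu\epsilon.$$
The same argument applies at $\widetilde t$. Combining these bounds with (13) and letting $\epsilon\to0$ proves the lemma. ∎

### A.5. Proof of Theorems 2.1 and 2.3

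Lemma A.2 gives the two limits, with $\theta^2=2(1-\chi_*)$. Put $\vartheta^2=2\{1-f_2(\chi_*)\}$. All expansions below are as $(t,\Delta,\delta)\to(t_0,0,0)$. The map $f_1\circ f_2$ converges uniformly to a map whose only fixed point is one, so $\theta,\vartheta\to0$.

*The values at correlation one.* The parameters in Lemma A.1 are $C^1$ in $(t,\delta)$. Dominated convergence therefore gives
$$2\{1-f_1(1)\}=(A_1+o(1))\Delta^2,\qquad2\{1-f_2(1)\}=(A_2+o(1))\Delta^2,$$
where, at $(t_0,0)$,
$$A_1=E\big[\{\partial_t(U/\nu)\}^2\big],\qquad A_2=\gamma E\big[\{\partial_t(S_t(\nu G)/\Psi)\}^2\big].$$
Here $\partial_t$ is the total derivative along the solution of (8).

These constants cannot both vanish. Suppose that $A_1=0$. The variable $U$ equals $a+1>0$ with positive probability, so $\partial_t\nu=0$. The threshold $B=t/\nu$ then has nonzero derivative. Now $S_t(\nu G)/\Psi$ is a constant multiple of $S_B(G)/\|S_B(G)\|_{L^2}$. Its derivative in $B$ is nonzero, because $\operatorname{sgn}(G)1\{|G|>B\}$ is not proportional to $S_B(G)$. Thus $A_2>0$.

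*The derivatives near correlation one.* Let $\xi=1-x^2/2$, so that $H-\widetilde H\sim N(0,x^2)$. For any interval $(l_1,l_2)$,
$$P\{H\in(l_1,l_2),\ \widetilde H\notin(l_1,l_2)\}=\frac{\varphi(l_1)+\varphi(l_2)}{\sqrt{2\pi}}\,x+o(x)\qquad(x\downarrow0).$$
The expansion is locally uniform in $l_1<l_2$, and the probability is $O(x)$ uniformly over all intervals.

Given $(w,\zeta)$, the event $I$ is such an interval for $H$. The endpoints for $\widetilde I$ differ from those for $I$ by $O(\Delta(1+|w|+|\zeta|))$. Averaging over $(w,\zeta)$ in (10) gives
$$f_1'(1-x^2/2)=a_1\{1-C_1x+o(x)+O(\Delta)\},\qquad C_1=\frac{E[\varphi(l_1)+\varphi(l_2)]}{\sqrt{2\pi}\,P(I)}>0.$$
The same calculation for $A$ gives
$$f_2'(1-x^2/2)=a_2\{1-C_2x+o(x)+O(\Delta)\},\qquad C_2=\frac{2\varphi(B)}{\sqrt{2\pi}\,P(A)}>0.$$
Both $C_1$ and $C_2$ are evaluated at $(t_0,0)$.

*The fixed point.* Integrating these derivatives, the fixed point equation becomes
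$$\begin{aligned}\theta^2&=(A_1+o(1))\Delta^2+a_1\vartheta^2\{1-\tfrac23C_1\vartheta+o(\vartheta)+O(\Delta)\},\\ \vartheta^2&=(A_2+o(1))\Delta^2+a_2\theta^2\{1-\tfrac23C_2\theta+o(\theta)+O(\Delta)\}.\end{aligned}$$
By (11), $1-a_1a_2=(2/\rho+o(1))\delta$. Substituting the second line into the first gives
$$(A_1+a_1A_2+o(1))\Delta^2=o(1)\,\theta^2.$$
Since $A_1+a_1A_2$ has a positive limit, $\theta>0$ and $\Delta=o(\theta)$. The second line then shows that $\vartheta\sim\sqrt{a_2}\,\theta$.

Substituting again, and absorbing the terms of order $\Delta\theta^2$ into $o(\theta^3)$, we obtain
$$(A_1+a_1A_2)\Delta^2\sim\theta^2\Big\{\frac{2\delta}\rho+\frac23\big(C_1\sqrt{a_2}+C_2\big)\theta\Big\}.$$
This is (3), with
$$K_1=\frac2{\rho(A_1+a_1A_2)},\qquad K_2=\frac{2(C_1\sqrt{a_2}+C_2)}{3(A_1+a_1A_2)},$$
evaluated at $(t_0,0,0)$. The order of $\theta$ follows by considering $\delta\le\theta$ and $\delta>\theta$ separately. The part of Theorem 2.3 concerning Corollary 2.2 is proved next. ∎

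### A.6. Leave-One-Out Scores and Proof of Corollary 2.2

*The dual solution is unique with probability tending to one.* For $\delta>0$, this follows from strong concavity. For $\delta=0$, fix a primal solution with support $\mathcal A$ and set of zero residuals $\mathcal S$. The dual is determined outside $\mathcal S$ by the signs of the residuals. It is determined on $\mathcal S$ by the KKT equations, provided that $[\mathbf 1,\mathbf x_{\mathcal S,\mathcal A}]$ has full row rank.

For quantile regression, $y_{\mathcal S}$ lies in the column space of this matrix. The errors are independent and have no atoms. Almost surely, for all pairs $(\mathcal S,\mathcal A)$ at once, this forces full row rank.

For SVM, $\mathcal A\ne\emptyset$ with probability tending to one. Otherwise $\sum_i\widehat u_i$, which equals $n$ times the optimal objective value, would be $n-o_P(n)$. That contradicts Lemma A.2, because $\nu<1$.

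We also have $\beta_0\mathbf 1+\mathbf x_{\mathcal S,\mathcal A}\beta_{\mathcal A}=y_{\mathcal S}$, and the features have a density given the labels. Suppose that $|\mathcal S|\ge|\mathcal A|+2$. If $y_{\mathcal S}$ is not constant, then $[\mathbf 1,y_{\mathcal S},\mathbf x_{\mathcal S,\mathcal A}]$ almost surely has full column rank, which contradicts this equation. If $y_{\mathcal S}$ is constant, full column rank of $[\mathbf 1,\mathbf x_{\mathcal S,\mathcal A}]$ forces $\beta_{\mathcal A}=0$, again a contradiction. Thus $|\mathcal S|\le|\mathcal A|+1$, and the row rank is full almost surely.

*Leaving out one feature.* Let $u^{-j}$ be the dual solution without the null column $X_j$, so that $V_j(t)=X_j^\top u^{-j}$. The preceding results apply to this reduced problem. On the event that $u^{-j}$ is unique, there are two cases.

- If $|V_j(t)|<t$, then $u^{-j}$ is dual optimal for the full problem, and every minimizer has $b_j=0$. Every dual solution of the full problem is then a dual solution of the reduced problem. Hence $\widehat u=u^{-j}$ and $\sqrt n\,c_j=V_j(t)$.
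- If $|V_j(t)|>t$, then every minimizer has $b_j\ne0$. Otherwise $\widehat u$ would equal $u^{-j}$, contradicting (5).

Equality has probability zero. Since $X_j$ is independent of the reduced problem, $V_j$ is conditionally a centered Gaussian process. Its covariances are the normalized inner products of the reduced dual solutions. By Lemma A.2, its finite-dimensional distributions converge, and
$$\big(V_j(t),V_j(\widetilde t)\big)\Rightarrow(\nu G,\widetilde\nu\widetilde G),\qquad\operatorname{corr}(G,\widetilde G)=\chi_*. \tag{18}$$

For $\delta=0$, the limiting process satisfies
$$E\{V(t)-V(\widetilde t)\}^2=(\nu-\widetilde\nu)^2+\nu\widetilde\nu\theta^2\sim\nu(t_0,0)^2K_2^{-2/3}\Delta^{4/3}$$
as $t,\widetilde t\to t_0$. Polarization identifies the covariance of the rescaled increments as that of the stated fractional Brownian motion. This proves Corollary 2.2 in both models. ∎

### A.7. Proof of Theorem 3.1 and Corollary 3.2

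The null features are exchangeable. By the two cases above and (18),
$$v(M)=P(|\nu G|<t-M,\ |\widetilde\nu\widetilde G|>\widetilde t),\qquad e=v(0),\qquad\kappa(M)=P(t-M\le|\nu G|<t).$$
Put $B=t/\nu$ and $\widetilde B=\widetilde t/\widetilde\nu$. Then $\widetilde B=B+O(\Delta)=B+o(\theta)$. Also $1-\chi_*=\theta^2/2$ and $(1-\chi_*^2)^{1/2}\sim\theta$. By symmetry,
$$v(M)=2\int_{|g|<B-z\theta}\varphi(g)\Big\{1-\Phi\Big(\frac{\widetilde B-\chi_*g}{\sqrt{1-\chi_*^2}}\Big)\Big\}\,dg.$$
Substitute $g=B-\theta x$. The new integrand, extended by zero, converges in $L^1(0,\infty)$ by Gaussian domination. Therefore
$$v(M)=2\varphi(B)\,\theta\int_z^\infty\{1-\Phi(x)\}\,dx+o(\theta),$$
uniformly in $M$. For bounded $z$, we also have $\kappa(M)=2\varphi(B)\theta z+o(\theta)$. These expansions prove Theorem 3.1.

For $M=(K+1)\Delta$, we have $z\to0$, which gives Corollary 3.2(i). When $\delta=0$, it follows that $v(M)\asymp\Delta^{2/3}$ locally uniformly in $t$. By compactness this holds uniformly on $[t_1,t_2]$. Summing over the $m$ steps proves (ii). ∎

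### A.8. Proof of Theorem 3.3

Fix a null feature $j$. Write $V_j=V_j(t)$ and $E_j=\{|V_j|<t\}$. Let $\mathcal F_j$ be generated by the data without column $j$, the rule's random seed, $V_j$, and $\|X_j\|$. Outside an event of vanishing probability, $E_j$ is the event that $j$ is inactive, and on $E_j$ all the information available to the rule is $\mathcal F_j$-measurable. We may therefore take its decision $k_j\in\{0,1\}$ to keep feature $j$ to be $\mathcal F_j$-measurable.

Given $\mathcal F_j$, the component of $X_j$ orthogonal to $u^{-j}$ is uniform on a sphere of radius $1+o_P(1)$. By Lemma A.2 and $|\chi_*|<1$,
$$P\big(|V_j(\widetilde t)|>\widetilde t\mid\mathcal F_j\big)=Q(V_j)+o_P(1),\qquad Q(c)=P\big(|\widetilde\nu\widetilde G|>\widetilde t\mid\nu G=c\big).$$
The distribution of the error term does not depend on $j$. The function $Q$ is even, continuous, and nondecreasing in $|c|$.

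Let $k_j^*=1\{|V_j|\ge t-M\}$ be the decision of rule (2). On $E_j$,
$$(k_j^*-k_j)\{Q(V_j)-Q(t-M)\}\ge0.$$
Take expectations, sum over the null features, and divide by $p$. This gives
$$\frac{E[\text{number missed}]}p-v(M)\ \ge\ Q(t-M)\Big\{\kappa(M)-\frac{E[\text{number kept}]}p\Big\}-o(1).$$
By assumption, the right side is at least $-o(1)$. ∎
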